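\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lev}{\ell_{\mathrm{lev}}}
\newcommand{\tL}{\widetilde{L}}

\title[A short proof of $\alpha$-stable convergence]{A short proof of
$\alpha$-stable convergence for heavy-tailed wide neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

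\begin{document}

\begin{abstract}
We consider multi-layer perceptrons whose weights are symmetric and, in each
layer, have either finite variance or a regularly varying tail of index
$\alpha\in(0,2]$. Jung, Lee, Lee, and Yang showed that when all the widths
grow, at arbitrary relative rates, the pre-activation values in each layer
after the first become i.i.d.\ and $\alpha$-stable. We prove this theorem by
an induction whose step consists of one second-moment identity and one
inequality between products. No de Finetti theorem or convergence of random
measures is needed. The same argument handles several inputs and, after a
truncation, unbounded activation functions.
\end{abstract}

\maketitle

\section{Introduction}

A neural network with randomly initialized parameters is a random function,
and its law becomes tractable when the hidden layers are wide. With Gaussian
weights the limit is a Gaussian process. This was found by Neal \cite{Neal}
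for one hidden layer and was later established for deep networks
\cite{Lee,Matthews}. Heavy-tailed weights lead instead to symmetric
$\alpha$-stable (S$\alpha$S) laws, whose characteristic functions are
\[
t\mapsto e^{-|\sigma t|^\alpha},\qquad 0<\alpha\le 2 .
\]
Favaro, Fortini, and Peluchetti \cite{FFP20,FFP23} treated deep networks with
exactly stable weights. Jung, Lee, Lee, and Yang \cite{JLLY} then proved that
the limit is universal: the weights may have any symmetric law with a regularly
varying tail or a finite variance, and $\alpha$ may change from layer to layer.

If the widths are sent to infinity one at a time, results of this kind follow
by repeated use of a limit theorem for i.i.d.\ sums; see \cite{BFF}. When they
grow together, the summands at each node are dependent. The proofs in
\cite{FFP23,JLLY} deal with this by conditioning on the de Finetti measure of
each layer. In \cite{JLLY} these random measures are shown to converge by a
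compactness argument in the space of laws of random measures. A ratio of slowly
varying functions is then integrated against them, and the limit is taken using
Potter-type bounds, subsequences, Skorokhod's representation, and Vitali's
theorem.

Our aim is a proof of the theorem of \cite{JLLY} that uses none of these steps.
We condition on the values in the previous layer and compare the resulting
product of characteristic functions, factor by factor, with its stable
counterpart. The error has a deterministic bound, so the dependence among the
nodes plays no role in it. What is left is an average of one fixed bounded
function over the previous layer. The tails play no role in that average, and
its mean square involves only two nodes. The first hidden layer serves as a
trivial base case, and marginal and joint convergence are obtained together.

The closest arguments we know of concern Gaussian limits. Hanin \cite{Hanin}
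controls averages over a layer by their variance, first for Gaussian weights,
and reaches weights with all moments finite by a Lindeberg exchange. Bassetti
and De Palma \cite{BDP} use the same induction hypothesis as we do. They combine
a law of large numbers for exchangeable arrays with a conditional Lyapunov
theorem, which needs more than two moments. Our averaging step is the one in
\cite[Lemma 2.4]{Hanin}, and is standard in the theory of propagation of chaos
\cite[Proposition 2.2]{Sznitman}. The product inequality comes from the textbook
proof of the central limit theorem \cite[Section 3.4]{Durrett}. The contribution
here is to show that these two devices give the whole heavy-tailed theorem, with
no moment assumption and no comparison network.

Section~\ref{sec:main} contains the proof. Sections~\ref{sec:unbounded}
and~\ref{sec:joint} extend it to unbounded activations and to several inputs.
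The one classical estimate that the proof needs about a single weight is proved
in the appendix.

\vspace{2mm}
\paragraph{\bf Notation}
We write $\mu_{\alpha,\sigma}$ for the S$\alpha$S law of scale $\sigma\ge0$,
$\psi_X$ for the characteristic function of $X$, and $a\wedge b$ for
$\min(a,b)$. The letter $C$ denotes finite constants that do not depend on the
widths. Our references to statements in \cite{JLLY} and \cite{Hanin} are to the
2021 arXiv versions.

\section{The Model: Perceptrons with Heavy- or Light-tailed Weights}

The setting is that of \cite{JLLY}. There is an input $\bx\in\R^I$, followed by
$\lev$ hidden layers of widths $\bn=(n_1,\dots,n_{\lev})$ and by an output
layer numbered $\lev+1$.

\begin{enumerate}
\item (Weights and Biases) All weights and biases are independent. In layer
$\ell$ the biases $B_i^{(\ell)}$ have law
$\mu_{\alpha_\ell,\sigma_{B^{(\ell)}}}$, and the weights $W^{(\ell)}_{ij}$ are
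copies of a symmetric variable $W=W^{(\ell)}$ that is not a.s.\ zero. Writing
$\alpha=\alpha_\ell\in(0,2]$ and $F(x)=\bP(|W|>x)$, we assume that
\begin{itemize}
\item[(a)] $F>0$ and $F(\lambda x)/F(x)\to\lambda^{-\alpha}$ as $x\to\infty$,
for each $\lambda>0$; or
\item[(b)] $\E W^2<\infty$ and $\alpha=2$.
\end{itemize}
Condition (a) says that $x^\alpha F(x)$ is slowly varying.

\item (Scaling) For the same layer, put
\[
\tL(x):=\int_0^x yF(y)\,dy=\tfrac12\,\E[W^2\wedge x^2],\qquad
H(x):=\begin{cases}F(x),&\alpha<2,\\ x^{-2}\tL(x),&\alpha=2,\end{cases}
\]
and $a_n=a_n(\ell):=\inf\{x>0: H(x)\le 1/n\}$. The function $H$ is positive and
nonincreasing and tends to zero, so $a_n$ is finite and tends to infinity. We
only consider widths for which $a_n>0$.

\item (Activation) The function $\phi:\R\to\R$ is continuous. It is also
bounded, unless we say otherwise.

\item (Layers) For all $i\in\N$ and $2\le\ell\le\lev+1$, the pre-activation
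values $Y_i^{(\ell)}=Y_i^{(\ell)}(\bx;\bn)$ are
\begin{align*}
Y_i^{(1)}&:=\sum_{j=1}^I W^{(1)}_{ij}x_j+B_i^{(1)},\\
Y_i^{(\ell)}&:=\frac1{a_{n_{\ell-1}}(\ell)}\sum_{j=1}^{n_{\ell-1}}
W_{ij}^{(\ell)}\phi(Y_j^{(\ell-1)})+B_i^{(\ell)} .
\end{align*}
Each sequence $(Y_i^{(\ell)})_{i\ge1}$ is exchangeable, because the parameters
attached to its nodes are i.i.d.\ and independent of the earlier layers.

\item (Limits) We write $\bn\to\infty$ for $\min_\ell n_\ell\to\infty$. It is
enough to argue along an arbitrary sequence of width vectors with this
property, and we do so throughout.
\end{enumerate}

\section{Convergence to Stable Laws at a Single Input}\label{sec:main}

The following is \cite[Theorem 3.1]{JLLY}. Set $c_2:=1$ and, for $\alpha<2$,
let $c_\alpha>0$ be the improper integral $\int_0^\infty y^{-\alpha}\sin y\,dy$.

\begin{theorem}\label{thm:main}
Let $\mu^{(1)}$ be the law of $Y_1^{(1)}(\bx)$. For $\ell=2,\dots,\lev+1$,
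define $\mu^{(\ell)}:=\mu_{\alpha_\ell,\sigma_\ell}$ by
\[
\sigma_\ell^{\alpha_\ell}:=\sigma_{B^{(\ell)}}^{\alpha_\ell}
+c_{\alpha_\ell}\int|\phi(y)|^{\alpha_\ell}\,\mu^{(\ell-1)}(dy).
\]
Then, for each $\ell$, the law of $(Y_i^{(\ell)}(\bx;\bn))_{i\ge1}$ converges
weakly to $\bigotimes_{i\ge1}\mu^{(\ell)}$ as $\bn\to\infty$.
\end{theorem}

\begin{remark}
The assumptions on the law of a weight are used only through the fact that
\begin{equation}\label{eq:Delta}
\Delta_n(s):=n\,\bigl|\psi_W(s/a_n)-e^{-c_\alpha|s|^\alpha/n}\bigr|
\longrightarrow0\quad\text{uniformly for $s$ in bounded sets.}
\end{equation}
This is the classical limit theorem for i.i.d.\ sums, written in terms of
characteristic functions. It involves no network, and
Lemma~\ref{lem:classical} derives it directly from (a) or (b).
\end{remark}

\vspace{2mm}
\paragraph{\bf Idea of the proof}
Given layer $\ell-1$, the characteristic function of $m$ nodes in layer $\ell$
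has one factor for each of $mn_{\ell-1}$ weights. By \eqref{eq:Delta}, replacing
a factor by a stable one costs $o(1/n_{\ell-1})$, whatever the values in layer
$\ell-1$ may be. The stable factors multiply to the exponential of an average
over layer $\ell-1$. That average concentrates as soon as two nodes of the layer
are asymptotically independent.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The nodes of layer $1$ are i.i.d.\ with law $\mu^{(1)}$, so the assertion holds
for $\ell=1$. Let $\ell\ge2$ and assume it for $\ell-1$. Abbreviate
\[
n=n_{\ell-1},\qquad Y_j=Y_j^{(\ell-1)},\qquad \mu=\mu^{(\ell-1)},\qquad
A(f)=\frac1n\sum_{j=1}^n f(Y_j),
\]
and let $\alpha$, $a_n$, $W$, $B$ refer to layer $\ell$.

\smallskip
\noindent{\bf Step 1: Averages.}
Let $f$ be bounded and continuous, and put $\bar f=f-\int f\,d\mu$. By
exchangeability,
\begin{equation}\label{eq:average}
\E\Bigl[\Bigl(A(f)-\int f\,d\mu\Bigr)^2\Bigr]
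=\frac1n\,\E[\bar f(Y_1)^2]+\frac{n-1}{n}\,\E[\bar f(Y_1)\bar f(Y_2)]
\longrightarrow0,
\end{equation}
since $\bar f$ is bounded and the law of $(Y_1,Y_2)$ tends to $\mu\otimes\mu$.

\smallskip
\noindent{\bf Step 2: Products.}
Fix $t_1,\dots,t_m\in\R$. Conditioning on $Y_1,\dots,Y_n$ gives
\begin{equation}\label{eq:cf}
\E\exp\Bigl(\ii\sum_{i=1}^m t_iY_i^{(\ell)}\Bigr)
=\E[\Pi]\,\prod_{i=1}^m\psi_B(t_i),\qquad
\Pi:=\prod_{j=1}^n\prod_{i=1}^m\psi_W\Bigl(\frac{t_i\phi(Y_j)}{a_n}\Bigr).
\end{equation}
Let $g(y):=c_\alpha\sum_{i=1}^m|t_i\phi(y)|^\alpha$. Replacing each factor
$\psi_W(s/a_n)$ by $e^{-c_\alpha|s|^\alpha/n}$ turns $\Pi$ into $e^{-A(g)}$.
Numbers of modulus at most one satisfy
$|\prod z_r-\prod w_r|\le\sum|z_r-w_r|$, and therefore
\begin{equation}\label{eq:product}
\bigl|\Pi-e^{-A(g)}\bigr|\le\frac1n\sum_{j=1}^n\sum_{i=1}^m
\Delta_n\bigl(t_i\phi(Y_j)\bigr).
\end{equation}
With $T=\max_i|t_i|\sup|\phi|$, the right side is at most
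$m\sup_{|s|\le T}\Delta_n(s)$, which tends to zero by \eqref{eq:Delta}.
Step~1 applies to $g$, so $\Pi\to\exp(-\int g\,d\mu)$ in probability. As
$|\Pi|\le1$, the characteristic function in \eqref{eq:cf} tends to
\[
\exp\Bigl(-\int g\,d\mu\Bigr)\prod_{i=1}^m\psi_B(t_i)
=\prod_{i=1}^m e^{-|\sigma_\ell t_i|^\alpha}.
\]
By L\'evy's continuity theorem, the law of the first $m$ nodes tends to
$(\mu^{(\ell)})^{\otimes m}$. This holds for every $m$, which is weak
convergence on $\R^\N$.
\end{proof}

\section{Allowing Unbounded Activations}\label{sec:unbounded}

Some restriction on the growth of $\phi$ is necessary: the theorem can fail for
ReLU with heavy-tailed weights \cite[Section 4]{JLLY}. As in that paper, we
impose a condition that carries an empirical moment from each layer to the next.
For $\bu\in\R^n$, let
\[
S_n^{(\ell)}(\bu):=\frac1{a_n(\ell)}\sum_{j=1}^n u_jW^{(\ell)}_{1j}.
\]
Suppose that there are exponents $p_\ell>\alpha_\ell$, $2\le\ell\le\lev+1$,
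such that
\begin{itemize}
\item[(M1)] $\E|\phi(Y_1^{(1)}(\bx))|^{p_2}<\infty$;
\item[(M2)] for $2\le\ell\le\lev$ and every $K<\infty$,
\[
C_\ell(K):=\limsup_{n\to\infty}\ \sup_{\bu}\
\E\bigl|\phi\bigl(S_n^{(\ell)}(\bu)+B_1^{(\ell)}\bigr)\bigr|^{p_{\ell+1}}<\infty,
\]
where $\bu$ ranges over the vectors with $\frac1n\sum_j|u_j|^{p_\ell}\le K$.
\end{itemize}
Remark~\ref{rem:UI} compares these with the uniform integrability conditions
of \cite{JLLY}.

\begin{theorem}\label{thm:unbounded}
Let $\phi$ be continuous, possibly unbounded, and assume {\rm(M1)} and
{\rm(M2)}. Then every $\sigma_\ell$ is finite and the conclusion of
Theorem~\ref{thm:main} holds.
\end{theorem}

\begin{proof}
We first check that
\[
R_\ell:=\frac1{n_\ell}\sum_{j=1}^{n_\ell}|\phi(Y_j^{(\ell)})|^{p_{\ell+1}},
\qquad 1\le\ell\le\lev,
\]
is bounded in probability. For $\ell=1$ this follows from (M1). For $\ell\ge2$
and large widths, (M2) and Markov's inequality, applied conditionally on layer
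$\ell-1$, give
\[
\bP(R_\ell>M)\le\bP(R_{\ell-1}>K)+\frac{C_\ell(K)+1}{M}.
\]
Choosing $K$ and then $M$ large proves the claim by induction.

Now repeat the induction step of Theorem~\ref{thm:main}, with $p=p_\ell$ and
$R=R_{\ell-1}=A(|\phi|^p)$. Formulas \eqref{eq:average}--\eqref{eq:product}
remain valid. Boundedness of $\phi$ was used in two places.

The first was to make the right side of \eqref{eq:product} small. For
$\alpha<p'<p$, Lemma~\ref{lem:global}(i) gives $\Delta_n(s)\le C(1+|s|^{p'})$
for all $s$ and all large $n$. Together with \eqref{eq:Delta}, this shows that
$\delta_n:=\sup_s\Delta_n(s)/(1+|s|^p)\to0$. The right side of
\eqref{eq:product} is at most $C\delta_n(1+R)$, so it tends to zero in
probability.

The second was to obtain $A(g)\to\int g\,d\mu$. Choose $K$ with
$\limsup\bP(R>K)<1$. Since $A(|\phi|^p\wedge M)\le R$, Step~1 gives
$\int(|\phi|^p\wedge M)\,d\mu\le K$ for every $M$. Hence
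$\int|\phi|^p\,d\mu\le K$, so $\sigma_\ell$ and $\int g\,d\mu$ are finite. Also,
\[
0\le A(g)-A(g\wedge M)\le M^{1-p/\alpha}A(g^{p/\alpha})\le CM^{1-p/\alpha}R,
\]
with $C$ independent of $M$. Applying Step~1 to $g\wedge M$ and then letting
$M\to\infty$, we find that $A(g)\to\int g\,d\mu$ in probability.
\end{proof}

The next corollary contains both examples in \cite[Section 4]{JLLY}. There, the
second is verified for exactly stable weights.

\begin{corollary}
Let $\phi$ be continuous with $|\phi(y)|\le C(1+|y|^\beta)$ for some $\beta>0$.
Then {\rm(M1)} and {\rm(M2)} hold at every input if either
\begin{itemize}
\item[(i)] all the weights are Gaussian; or
\item[(ii)] the weights satisfy {\rm(a)} or {\rm(b)}, and
$\beta<\min_{2\le\ell\le\lev+1}\alpha_{\ell-1}/\alpha_\ell$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (i) take $p_\ell=3$. Here $a_n^2=n\tL(a_n)\sim n\,\E W^2/2$, so the
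arguments of $\phi$ in (M1) and (M2) are centered Gaussians of bounded variance.
In case (ii) choose $p_{\ell+1}>\alpha_{\ell+1}$ with
$r:=\beta p_{\ell+1}<\alpha_\ell$. The biases of layer $\ell$ have a finite
$r$-th moment, and Lemma~\ref{lem:global}(ii) bounds the $r$-th moments of the
weights and of $S_n^{(\ell)}(\bu)$.
\end{proof}

\begin{remark}\label{rem:UI}
Put $p_\ell=\alpha_\ell+\epsilon_0$. Condition (UI1) of \cite{JLLY} is then
(M1). Condition (UI2) asks that $|\phi(S_n^{(\ell)}(\bu))|^{p_{\ell+1}}$ be
uniformly integrable along every array of vectors $\bu$ for which
$\frac1n\sum_j|u_j|^{p_\ell}$ is bounded. This implies (M2) with the bias
deleted, since an infinite upper limit would produce such an array with
unbounded expectations. The proof in \cite{JLLY} identifies the conditional law
of a node with that of the sum without its bias, and it adjusts $\epsilon_0$
along the way. Theorem~\ref{thm:unbounded} covers either way of making the
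hypothesis match this use.

If the bias is included in (UI2), or is zero, and one $\epsilon_0$ serves all
layers, then (M2) is immediate. Suppose instead that (UI1) and (UI2) hold as
printed for all small $\epsilon_0$. Take $p_\ell=\alpha_\ell+\epsilon/\ell$
with $\epsilon$ small. Then (M2) follows from Lemma~\ref{lem:bias} with
$f=|\phi|^{\alpha_{\ell+1}+\epsilon/\ell}$ and $S=S_n^{(\ell)}(\bu)$. Indeed,
(UI2) bounds $\E f(\lambda S)$ and Lemma~\ref{lem:global}(ii) bounds $\E|S|^r$.
Moreover $\E f(2B)<\infty$ by Fatou's lemma, because \eqref{eq:Delta} shows that
$2B$ is the weak limit of such sums with constant coefficients. We make no claim
about other readings of (UI2).
\end{remark}

\section{Joint Convergence at Several Inputs}\label{sec:joint}

We turn to \cite[Theorem 5.1]{JLLY}. Fix $\bx_1,\dots,\bx_k\in\R^I$ and write
\begin{itemize}
\item $\bY_i^{(\ell)}=(Y_i^{(\ell)}(\bx_1;\bn),\dots,Y_i^{(\ell)}(\bx_k;\bn))$,
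and $\mu_k^{(1)}$ for the law of $\bY_1^{(1)}$;
\item $\phi(\by)=(\phi(y_1),\dots,\phi(y_k))$ for $\by\in\R^k$, and
$\one=(1,\dots,1)$;
\item $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner
product and norm.
\end{itemize}
The S$\alpha$S law on $\R^k$ with spectral measure $\Gamma$, a finite measure on
the unit sphere, has characteristic function
$\exp(-\int|\langle\bt,\bs\rangle|^\alpha\,\Gamma(d\bs))$; see
\cite[Chapter 2]{ST}. Symmetrizing $\Gamma$ does not change this law.

\begin{theorem}\label{thm:joint}
Let $\phi$ be continuous. Assume that it is bounded or, more generally, that
{\rm(M2)} holds and {\rm(M1)} holds at each input. For $\ell=2,\dots,\lev+1$,
the law of $(\bY_i^{(\ell)})_{i\ge1}$ converges weakly to
$\bigotimes_{i\ge1}\mu_k^{(\ell)}$ as $\bn\to\infty$. With $\alpha=\alpha_\ell$,
the characteristic function of $\mu_k^{(\ell)}$ is
\begin{equation}\label{eq:joint}
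\bt\mapsto\exp\Bigl(-|\sigma_{B^{(\ell)}}\langle\bt,\one\rangle|^\alpha
-c_\alpha\int|\langle\bt,\phi(\by)\rangle|^\alpha\,\mu_k^{(\ell-1)}(d\by)\Bigr).
\end{equation}
Thus $\mu_k^{(\ell)}$ is
\begin{itemize}
\item for $\alpha<2$, the S$\alpha$S law with spectral measure
\[
\Gamma_\ell=\|\sigma_{B^{(\ell)}}\one\|^\alpha\,\delta_{\one/\|\one\|}
+c_\alpha\int_{\{\phi(\by)\ne0\}}\|\phi(\by)\|^\alpha\,
\delta_{\phi(\by)/\|\phi(\by)\|}\,\mu_k^{(\ell-1)}(d\by);
\]
\item for $\alpha=2$, the centered Gaussian law with covariance matrix
\[
(M_\ell)_{rs}=2\sigma_{B^{(\ell)}}^2
+2\int\phi(y_r)\phi(y_s)\,\mu_k^{(\ell-1)}(d\by).
\]
\end{itemize}
\end{theorem}

\begin{proof}
The vectors $\bY_i^{(1)}$ are i.i.d., and we again use induction. The vectors
$\bY_j=\bY_j^{(\ell-1)}$ are exchangeable, so Step~1 holds on $\R^k$ with
$\mu=\mu_k^{(\ell-1)}$. For $\bt_1,\dots,\bt_m\in\R^k$ we have
\[
\langle\bt_i,\bY_i^{(\ell)}\rangle
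=\frac1{a_n}\sum_{j=1}^nW_{ij}^{(\ell)}\langle\bt_i,\phi(\bY_j)\rangle
+B_i^{(\ell)}\langle\bt_i,\one\rangle .
\]
Hence \eqref{eq:cf} and \eqref{eq:product} hold with
$\langle\bt_i,\phi(\bY_j)\rangle$ in place of $t_i\phi(Y_j)$, with
$\psi_B(\langle\bt_i,\one\rangle)$ in place of $\psi_B(t_i)$, and with
$g(\by)=c_\alpha\sum_i|\langle\bt_i,\phi(\by)\rangle|^\alpha$.

If $\phi$ is bounded, then so are $g$ and the arguments of $\Delta_n$, and
$\Pi\to\exp(-\int g\,d\mu)$ in probability as before. Otherwise, note that
$|\langle\bt_i,\phi(\by)\rangle|^p\le C\sum_s|\phi(y_s)|^p$. The proof of
Theorem~\ref{thm:unbounded} gives the same limit once $|\phi|^p$ is replaced by
this sum, since $R$ is then a sum of $k$ variables that are bounded in
probability.

So the characteristic function of $(\bY_1^{(\ell)},\dots,\bY_m^{(\ell)})$ tends
to the product of the values of \eqref{eq:joint} at $\bt_1,\dots,\bt_m$. This
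limit is continuous, and L\'evy's theorem completes the induction. The formulas
for $\Gamma_\ell$ and $M_\ell$ are read off from \eqref{eq:joint}.
\end{proof}

\begin{remark}
The matrix printed in \cite[Theorem 5.1]{JLLY} has $1/2$ in front of the
integral and no bias term off the diagonal. The matrix above is the one that
agrees with the characteristic function obtained in the proof given there, and
with the variance $2\sigma_\ell^2$ when $k=1$.
\end{remark}

\appendix

\section{Auxiliary Estimates}

Here $W$ is a single weight satisfying (a) or (b), and we drop the layer index.
Only the first lemma is needed for bounded $\phi$. It is classical (see
\cite{Pitman} and \cite[XVII.5]{Feller}), and we prove it so that the paper is
self-contained.

\begin{lemma}\label{lem:classical}
Uniformly for $s$ in bounded sets, $n(1-\psi_W(s/a_n))\to c_\alpha|s|^\alpha$.
Consequently \eqref{eq:Delta} holds.
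\end{lemma}

\begin{proof}
The second assertion follows from the first, because
$|n(1-e^{-z/n})-z|\le z^2/(2n)$ for $z\ge0$. For the first, we begin with
\begin{equation}\label{eq:RV}
\tL(\lambda x)/\tL(x)\to\lambda^{2-\alpha}\qquad(x\to\infty,\ \lambda>0).
\end{equation}
In case (b), $\tL$ has a finite positive limit and \eqref{eq:RV} is clear.
Otherwise $\E W^2=\infty$; when $\alpha<2$ this is because $x^2F(x)$ eventually
grows geometrically along the powers of $2$. Then $\tL(x)\to\infty$, and
\eqref{eq:RV} follows from (a) and
$\tL(\lambda x)=\lambda^2\int_0^xyF(\lambda y)\,dy$.

Thus $H(\lambda x)/H(x)\to\lambda^{-\alpha}$ in every case. For $\lambda>1$ we
have $H(\lambda a_n)\le1/n<H(a_n/\lambda)$. Dividing by $H(a_n)$, and letting
$n\to\infty$ and then $\lambda\downarrow1$, gives $nH(a_n)\to1$. Hence
\begin{equation}\label{eq:nH}
nH(a_ny)\to y^{-\alpha}\qquad(y>0).
\end{equation}

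Put $F_n(y)=nF(a_ny)$ and $U_n(M)=\int_0^MyF_n(y)\,dy=na_n^{-2}\tL(a_nM)$. By
symmetry, $1-\psi_W(s/a_n)=\E[1-\cos(sX)]$ with $X=|W|/a_n$. Replacing $X$ by
$X\wedge M$ and using Fubini's theorem, we get
\begin{equation}\label{eq:cut}
\Bigl|n\bigl(1-\psi_W(s/a_n)\bigr)-\int_0^Ms\sin(sy)F_n(y)\,dy\Bigr|\le2F_n(M).
\end{equation}
Fix $T$ and let
$D=\limsup_n\sup_{|s|\le T}\bigl|n(1-\psi_W(s/a_n))-c_\alpha|s|^\alpha\bigr|$.
We must show that $D=0$.

\smallskip
\noindent{\bf Case $\alpha=2$.}
By \eqref{eq:nH}, $U_n(M)\to1$ for every $M>0$. It follows that
$\frac38M^2F_n(M)\le U_n(M)-U_n(M/2)\to0$. On $[0,M]$ we have
$|s\sin(sy)-s^2y|\le s^4M^2y/6$, so \eqref{eq:cut} gives $D\le T^4M^2/6$. Let
$M\to0$.

\smallskip
\noindent{\bf Case $\alpha<2$.}
By \eqref{eq:nH}, $F_n(y)\to y^{-\alpha}$. Bounded convergence on $[M,2M]$ gives
\[
U_n(2M)-U_n(M)\to(2^{2-\alpha}-1)\int_0^My^{1-\alpha}\,dy,
\]
while $U_n(2M)/U_n(M)\to2^{2-\alpha}>1$ by \eqref{eq:RV}. Therefore
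$U_n(M)\to\int_0^My^{1-\alpha}\,dy$, and Scheff\'e's lemma yields
$\int_0^My|F_n(y)-y^{-\alpha}|\,dy\to0$. Since $|s\sin(sy)|\le T^2y$, the
integral in \eqref{eq:cut} tends to $\int_0^Ms\sin(sy)y^{-\alpha}\,dy$,
uniformly for $|s|\le T$. This limit differs from $c_\alpha|s|^\alpha$ by
$\int_M^\infty s\sin(sy)y^{-\alpha}\,dy$, which has modulus at most
$2M^{-\alpha}$ by an integration by parts. So $D\le4M^{-\alpha}$. Let
$M\to\infty$.
\end{proof}

For unbounded $\phi$ we need a bound valid for all $s$. It comes from the usual
doubling argument behind Potter's bounds.

\begin{lemma}\label{lem:global}
Let $p>\alpha$.
\begin{itemize}
\item[(i)] If $0<q<\alpha$, then $n(1-\psi_W(s/a_n))\le C(|s|^q+|s|^p)$ for all
$s\in\R$ and all large $n$.
\item[(ii)] If $0<r<\alpha$ and $K<\infty$, then $\E|S_n(\bu)|^r$ is bounded
uniformly over large $n$ and over $\bu$ with $\frac1n\sum_j|u_j|^p\le K$. In
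particular, $\E|W|^r<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $h>0$ let $V(h)=\E[(hW)^2\wedge1]=2h^2\tL(1/h)$. This function is
nondecreasing, and $1-\psi_W(h)\le2V(h)$. By \eqref{eq:RV} there is $h_0>0$
such that $2^q\le V(2h)/V(h)\le2^p$ for $h\le h_0$. For such $h$, iteration
gives
\[
V(sh)\le(2s)^qV(h)\quad(0<s\le1),\qquad
V(sh)\le(2s)^pV(h)\quad(1\le s\le h_0/h).
\]
For $s>h_0/h$, the second bound at its endpoint gives
$V(sh)\le1\le(2s)^pV(h)/V(h_0)$. Take $h=1/a_n$, and recall from the previous
proof that $nV(1/a_n)=2U_n(1)$ converges.

(ii) Choose $q\in(r,\alpha)$ and write $S=S_n(\bu)$. For $0<t\le1$, part (i)
gives
\[
1-\psi_S(t)\le\sum_{j=1}^n\bigl(1-\psi_W(tu_j/a_n)\bigr)\le C(1+2K)t^q .
\]
By Tonelli's theorem, $\E|S|^r$ is a constant multiple of
$\int_0^\infty(1-\psi_S(t))t^{-1-r}\,dt$, which is therefore uniformly bounded.
\end{proof}

The last lemma is used only in Remark~\ref{rem:UI}.

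\begin{lemma}\label{lem:bias}
Let $B$ have law $\mu_{\alpha,\sigma}$ with $\sigma>0$, let $f\ge0$ be measurable
with $\E f(2B)<\infty$, and let $r,\theta\in(0,1)$ and $K<\infty$. Then
$\E[f(S+B)^\theta]$ is bounded uniformly over all $S$ independent of $B$ such that
$\E|S|^r\le K$ and $\sup_{0\le\lambda\le2}\E f(\lambda S)\le K$.
\end{lemma}

\begin{proof}
The law of $B$ is a scale mixture of centered Gaussians
\cite[Proposition 1.3.1]{ST}, hence a mixture of uniform laws on symmetric
intervals. So we may write $B=\rho\xi$, where $\rho>0$, $\xi$ is uniform on
$[-1,1]$, and $S,\rho,\xi$ are independent. Given $(S,\rho)$, the sum $S+B$ is
uniform on $J=[S-\rho,S+\rho]$. On the event $\Omega_*=\{|S|\le\rho\}$, the
variable $2B$ is conditionally uniform on an interval that contains $J$ and is at
most twice as long. On $\Omega_m=\{2^m\rho<|S|\le2^{m+1}\rho\}$, $m\ge0$, the
same is true of $(1+2^{-m}\xi)S$. Hence
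\[
\E[f(S+B);\Omega_*]\le2\,\E f(2B),\qquad \E[f(S+B);\Omega_m]\le2K .
\]
Also $\bP(\Omega_m)\le\bP(|S|>2^m|B|)\le2^{-mr}K\,\E|B|^{-r}$, and
$\E|B|^{-r}<\infty$ because $B$ has a bounded density. H\"older's inequality now
gives the uniform bound
\[
\E[f(S+B)^\theta]\le\bigl(2\,\E f(2B)\bigr)^\theta
+(2K)^\theta\sum_{m\ge0}\bigl(2^{-mr}K\,\E|B|^{-r}\bigr)^{1-\theta}.\qedhere
\]
\end{proof}

\end{document}
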